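\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Decoding Limits of Time Warping Invariant Depths for Point Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth for point processes is often judged by how well it decodes, that is, by how often a realization is deepest in the class that generated it. Qi, Chen and Wu proposed a Dirichlet depth that is invariant under time warping, and suggested that it might be improved. We determine how much can be gained without giving up the invariance, for Poisson classes with known smooth positive intensities. First, we construct random step intensities under which the likelihood of the rescaled event times is exactly proportional to a power of the Dirichlet depth. We deduce that, for classes with equal expected counts, a continuous invariant depth whose class-wise errors never exceed those of the Dirichlet depth must give the same ranks for each number of events. Second, consider two intensities with squared Hellinger distance at least $H\ge1$, whose log-ratio has sums of squared increments at most $V\ge1$. The best worst-case error of an invariant depth is $\exp\{-\Theta(H^2/(H+V))\}$ up to constant factors, and the Dirichlet depth with an explicit count weight attains it. When $V\gg H^2$, every invariant depth is close to guessing on some pair that the likelihood method decodes with error at most $e^{-H/2}$. For $\beta$-H\"older event densities bounded away from zero, invariance slows the separation rate exactly when $\beta<1/2$.
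\end{abstract}

\noindent{\it Keywords:} Point process, Dirichlet depth, Time warping, Neural decoding, Minimax lower bound, Product of spacings

\section{Introduction}

A statistical depth orders observations from the center of a distribution outward \citep{Tukey75,Zuo00}. It also gives a classifier, which assigns an observation to the class where it is deepest. For unimodal elliptical distributions that differ only in location and have equal prior weights, this rule can attain the Bayes risk \citep{Ghosh05}. In other models it need not, and one may ask which depth classifies best.

Depth for temporal point processes began with the generalized Mahalanobis depth of \citet{Liu17}. \citet{Qi19} then defined Dirichlet depths on the inter-event times and listed five desirable properties. The fifth, P-5, is invariance under time warping. It holds for their time-rescaling-based (TS-based) Dirichlet depth, which also had the best decoding accuracy on their motor cortical spike trains. They suggested changing the power in the depth and tuning the weight on the number of events as possible improvements. Later proposals include the isometric log-ratio (ILR) depth and a simplified version of it \citep{Zhou22}, classifiers built on these two depths \citep{Zhou23}, and a depth for the first $k$ events \citep{Shen25}. For a given number of events, the ILR depth is an increasing function of the TS-based Dirichlet depth. The simplified version is also invariant, but it ranks differently.

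Decoders based on point process depths have been compared on simulated and experimental data. \citet{Pawlak23} studied the Bayes rule for Poisson spike trains and the consistency of plug-in rules, which are not based on depth. We know of no result on how well an invariant depth can decode.

The closest theory concerns spacings. For a Poisson process, the TS-based Dirichlet depth is the maximum product of spacings criterion of \citet{Cheng83} and \citet{Ranneby84}. This criterion is asymptotically efficient in regular parametric models, and \citet{Zhou89} showed that it has the best Bahadur slope within a class of spacings tests. Those results concern fixed models and large samples. Here we compare it, at finite sample size, with \emph{every} rule that uses the rescaled event times. Testing without access to densities has also been studied when one can simulate from the hypotheses \citep{Gerber22}, or query a distribution function at chosen points \citep{Canonne14}. An invariant depth has different information, namely the distribution functions at the observed events only.

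We give two answers for Poisson classes. The first is exact. We construct a random model in which the Dirichlet depth is the Bayes rule among all rules based on rescaled times, for any number of classes and events. As a consequence, for equal expected counts, no continuous invariant depth improves on it uniformly. The second answer is quantitative. For two classes, we find the order of the best worst-case error exponent that invariance allows, and show that the Dirichlet depth attains it. This exponent can be close to zero while that of the likelihood method is arbitrarily large.

Sec.~\ref{sec:methods} defines the decoders and gives the exact result. Sec.~\ref{sec:minimax} gives the minimax rates, and Sec.~\ref{sec:summary} discusses their scope. The proofs are in the Supplementary Materials, which follow the references.

\section{Methods}\label{sec:methods}

We first describe what an invariant depth can use in a realization. We then construct a model in which the Dirichlet depth uses this information optimally.

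\subsection{Notation and Decoder Definition}

The time domain is $[0,1]$. A realization with $k$ events is $s=(s_1,\dots,s_k)$, in increasing order, and we set $s_0=0$ and $s_{k+1}=1$. All processes are Poisson. An intensity $\lambda$ is called \emph{regular} if it is positive and infinitely differentiable on $[0,1]$. Write
\[
\Lambda(t)=\int_0^t\lambda,\qquad n=\Lambda(1),\qquad F=\Lambda/n .
\]
Time rescaling \citep{Brown02} turns $s$ into the normalized inter-event times $x_i=F(s_i)-F(s_{i-1})$, $i=1,\dots,k+1$. They form a point of the standard $k$-dimensional simplex $X_k$, on which we use Lebesgue measure in the first $k$ coordinates. With $\Pi(x)=\prod_i x_i$, the TS-based Dirichlet depth of \citet{Qi19} is
\begin{equation}\label{eq:depth}
w(k)^r\,D_{c-TS}(s),\qquad D_{c-TS}(s)=(k+1)\,\Pi(x)^{1/(k+1)} .
\end{equation}
Here $w(k)$ is the probability of $k$ events divided by its maximum over $k$, and $r>0$.

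In a decoding problem there are $m\ge2$ classes with intensities $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$ and expected counts $n_1,\dots,n_m$. Let $p_j(k)=e^{-n_j}n_j^k/k!$. Rescaling $s$ by class $j$ gives a vector $x^j=(x_{1j},\dots,x_{k+1,j})\in X_k$. We put $\mathbf x=(x^1,\dots,x^m)$. The \emph{maximum depth decoder} of a depth chooses the class in which $s$ is deepest. Ties are always broken uniformly at random.

\begin{defn}\label{def:dir}
The Dirichlet decoder $d^*$ chooses the class with the largest score
\[
G_j=p_j(k)\,\Pi(x^j).
\]
\end{defn}

If the expected counts are equal, $d^*$ is the maximum depth decoder of \eqref{eq:depth} for every $r$. In general it is the maximum depth decoder of $p_j(k)^{1/(k+1)}D_{c-TS}$. This is \eqref{eq:depth} with $r=1/(k+1)$ and an unnormalized count probability.

\subsection{Representation of Invariant Depths}\label{sec:rep}

A time warping is a smooth map $\gamma$ of $[0,1]$ onto itself with $\dot\gamma>0$. We call a Borel depth $D(s;\Lambda)$ \emph{invariant} if it satisfies P-5, that is,
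\[
D(\gamma(s);\Lambda\circ\gamma^{-1})=D(s;\Lambda)
\]
for all time warpings and regular intensities. No other depth property is assumed. Taking $\gamma=F$ turns $\Lambda$ into $t\mapsto nt$. Hence
\begin{equation}\label{eq:rep}
D(s;\Lambda)=\varphi_{n,k}(x)
\end{equation}
for some function $\varphi_{n,k}$ on $X_k$. The maximum depth decoder of $D$ therefore belongs to the following class.

\begin{defn}\label{def:res}
A rescaling decoder $d$ chooses class $j$ with probability $d_j(k,\mathbf x)$, where the $d_j$ are nonnegative Borel functions with sum one. These functions may depend on $n_1,\dots,n_m$, but not otherwise on the intensities. We write $e_j(d;\boldsymbol\lambda)$ for the error probability when $s$ comes from class $j$, and $\bar e=m^{-1}\sum_j e_j$.
\end{defn}

This class also contains any fixed comparison of goodness-of-fit statistics of the rescaled trains, such as Kolmogorov--Smirnov distances.

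It contains the decoders of invariant \emph{sample} depths as well. Suppose that a depth is computed from independent training realizations of a class, and is unchanged when they and $s$ are warped together. Warping by $F_j$ turns the training data of class $j$ into homogeneous Poisson processes of rate $n_j$. They then act only as independent randomization. So the lower bounds below hold for such depths with any amount of training data.

The likelihood decoder is not a rescaling decoder, since it uses the derivatives of the $F_j$ at the events.

\subsection{Exact Optimality under Shuffled Intensities}

\subsubsection{Definition}

In the following model the classes take turns to fire, in a random order and for random durations.

\begin{defn}\label{def:shuffle}
Fix expected counts $n_1,\dots,n_m$ and an integer $M\ge1$. The shuffled model with true class $j$ is generated by the following steps, with independent random choices.
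\begin{enumerate}
\item For class $j$, cut a unit interval at $M$ independent uniform points. For each other class, cut a unit interval at $M-1$ such points.
\item Choose a word uniformly among those that begin and end with $j$, contain $j$ exactly $M+1$ times, and contain every other class label exactly $M$ times.
\item Lay the pieces end to end in the order given by the word, keeping the pieces of each class in their original order. Scale the result to $[0,1]$.
\item Let $f_l$ equal $m$ on the pieces of class $l$ and $0$ elsewhere, and let $\lambda_l=n_lf_l$. Draw $s$ from the intensity $\lambda_j$.
\end{enumerate}
We denote by $Q_{j,k}$ the law of $\mathbf x$ given that there are $k$ events.
\end{defn}

The law of the intensities depends on the true class, which fires at both ends of the domain. The model is a device for averaging the class-wise errors $e_j$. Its intensities are not regular, and we smooth them in the proof of Theorem~\ref{thm:adm}.

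\subsubsection{Properties}

\begin{thm}\label{thm:identity}
For all $m\ge2$, $M\ge1$ and $k\ge0$ there is a $\sigma$-finite measure $\nu_k$ on $X_k^m$, not depending on $j$, such that
\begin{equation}\label{eq:identity}
Q_{j,k}(d\mathbf x)=\Pi(x^j)\,\nu_k(d\mathbf x),\qquad j=1,\dots,m .
\end{equation}
If $M\ge k+1$, then $\nu_k$ is bounded below by a measure with a continuous positive density on the interior of $X_k^m$.
\end{thm}

The proof, in Part~\ref{app:A}, is a direct count. The construction is suggested by a known property of Markov loop measures: weighting loops by the time spent in a state gives the measure on paths from that state to itself \citep{LeJan11}. The part of the word between two consecutive events is such a path.

By \eqref{eq:identity}, the score $G_j$ is the exact likelihood of $(k,\mathbf x)$. {\bf With equal class probabilities, $d^*$ thus has the smallest error of all rescaling decoders in the shuffled model.} In particular, no change of the power or of the weight in \eqref{eq:depth} does better there. The next theorem transfers this to regular intensities.

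\begin{thm}\label{thm:adm}
Fix $m\ge2$ and $n_1,\dots,n_m>0$. Suppose that a rescaling decoder $d$ satisfies
\[
e_j(d;\boldsymbol\lambda)\le e_j(d^*;\boldsymbol\lambda)
\]
for every $j$ and all regular $\boldsymbol\lambda$ with these expected counts.
\begin{enumerate}
\item For every $k\ge1$, $d=d^*$ Lebesgue almost everywhere on $X_k^m$.
\item Suppose also that all $n_j$ equal $n$, and that $d$ is the maximum depth decoder of an invariant depth that is continuous in the event times. Then for every $k\ge1$ the function $\varphi_{n,k}$ in \eqref{eq:rep} is a strictly increasing function of $D_{c-TS}$ on the interior of $X_k$.
\end{enumerate}
\end{thm}

The proof is in Part~\ref{app:B}. Thus a continuous invariant depth that changes the Dirichlet ranks, even for one value of $k$, has a strictly larger error for some class in some regular problem.

\subsubsection{Illustration}

Take $m=2$, $M=2$ and $k=1$, and write $y_l=F_l(s_1)$. Let class 1 be true. Then $0<y_2<1$ holds exactly when the word is $12121$ and the event falls in the middle piece. The word has probability $1/3$. Given $y_1$, the two cuts of class 1 lie on opposite sides of $y_1$ with probability $2y_1(1-y_1)$. In that case $y_2$ is the cut of class 2, which is uniform.

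So on the open square, $(y_1,y_2)$ has density $\frac23y_1(1-y_1)$ under class 1 and $\frac23y_2(1-y_2)$ under class 2. The likelihood ratio is the squared ratio of the two Dirichlet depths. Outside the open square the wrong class has depth zero.

\section{Minimax Theory}\label{sec:minimax}

We now take $m=2$ and ask how small the error of a rescaling decoder can be. Two quantities describe a pair of regular intensities:
\[
H(\boldsymbol\lambda)=\int_0^1\big(\sqrt{\lambda_1}-\sqrt{\lambda_2}\big)^2,\qquad
V(\boldsymbol\lambda)=\sup\sum_i\Big(\log\frac{\lambda_2}{\lambda_1}(t_i)-\log\frac{\lambda_2}{\lambda_1}(t_{i-1})\Big)^2 ,
\]
where the supremum is over finite increasing sequences in $[0,1]$. Neither changes when both classes are warped together.

The first quantity measures separation. The two Poisson laws have Hellinger affinity $e^{-H(\boldsymbol\lambda)/2}$, so the average error of the likelihood decoder lies between $\frac14e^{-H(\boldsymbol\lambda)}$ and $e^{-H(\boldsymbol\lambda)/2}$. The second measures how much the intensity ratio oscillates, and plays no part in these two bounds. Let $\mathcal P(H,V)$ be the set of regular pairs with $H(\boldsymbol\lambda)\ge H$ and $V(\boldsymbol\lambda)\le V$.

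\begin{thm}\label{thm:HV}
There are absolute constants $c,C>0$ such that, for all $H,V\ge1$,
\[
\frac18\exp\Big(-\frac{CH^2}{H+V}\Big)\le\inf_d\sup_{\mathcal P(H,V)}\bar e(d;\boldsymbol\lambda)
\le\sup_{\mathcal P(H,V)}\max_je_j(d^*;\boldsymbol\lambda)\le2\exp\Big(-\frac{cH^2}{H+V}\Big),
\]
where the infimum is over rescaling decoders. Moreover,
\[
\inf_d\sup_{\mathcal P(H,V)}\bar e(d;\boldsymbol\lambda)\ge\frac12-\frac{CH}{\sqrt V}.
\]
Both lower bounds remain true when only pairs with $n_1=n_2$ are allowed.
\end{thm}

There are three regimes. For $V=O(H)$, the exponent of the Dirichlet decoder has the same order as that of the likelihood decoder. For $H\ll V\ll H^2$, its error tends to zero with the smaller exponent $H^2/V$, and no invariant depth has an exponent of larger order. For $V\gg H^2$, every invariant depth has worst-case error close to $1/2$ or above.

The same effect appears under ordinary smoothness conditions. For $0<\beta\le1$, let $\mathcal H_\beta(n,\epsilon)$ be the set of regular pairs $(nf_1,nf_2)$, where $f_1,f_2$ are probability densities with
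\[
f_j\ge\tfrac12,\qquad |f_j(t)-f_j(t')|\le|t-t'|^\beta,\qquad\|f_1-f_2\|_2\ge\epsilon .
\]

\begin{thm}\label{thm:holder}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\beta\le1$, $n\ge1$, $0<\epsilon\le\epsilon_0$, and $K=n\epsilon^2\min(1,n\epsilon^{1/\beta})$. Then
\[
\tfrac18e^{-CK}\le\inf_d\sup_{\mathcal H_\beta(n,\epsilon)}\bar e(d;\boldsymbol\lambda)
\le\sup_{\mathcal H_\beta(n,\epsilon)}\max_je_j(d^*;\boldsymbol\lambda)\le Ce^{-cK},
\]
where the infimum is over rescaling decoders and $c,C>0$ depend only on $\beta$.
\end{thm}

Hence, as $n\to\infty$, a rescaling decoder can have worst-case error tending to zero if and only if
\[
\epsilon\gg\max\big(n^{-1/2},\,n^{-2\beta/(2\beta+1)}\big).
\]
For $\beta<1/2$ this rate lies strictly between the rate $n^{-1/2}$ of the likelihood method and the goodness-of-fit rate $n^{-2\beta/(4\beta+1)}$ of \citet{Ingster87}. The Dirichlet decoder attains it without tuning. Table~\ref{tab:sum} collects the exponents.

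\begin{table}[h]
\caption{Order of the worst-case error exponent}\label{tab:sum}
\centering
\begin{tabular}{c|c|c}
\hline\hline
Decoder & $\mathcal P(H,V)$ & $\mathcal H_\beta(n,\epsilon)$\\
\hline
Likelihood & $H$ & $n\epsilon^2$\\
Best rescaling decoder & $H^2/(H+V)$ & $\min(n\epsilon^2,\,n^2\epsilon^{2+1/\beta})$\\
Dirichlet decoder & $H^2/(H+V)$ & $\min(n\epsilon^2,\,n^2\epsilon^{2+1/\beta})$\\
\hline
\end{tabular}
\end{table}

Both theorems follow from the two propositions below, as shown in Part~\ref{app:E}.

\subsection{An Upper Bound for Every Pair}

Let $R(y)=(\lambda_2/\lambda_1)(\Lambda_1^{-1}(y))$ on $[0,n_1]$, and let $R=1$ on the rest of $\R$. Write $\bar R(a,y)$ for the average of $R$ over $(a,y)$. Define
\[
\rho(v)=\frac{v-1}2-\log\frac{1+v}2,\qquad
J(u)=\int_\R\rho\big(\bar R(y,y+u)\big)\,dy,\qquad
I=\int_0^\infty e^{-u}J(u)\,du .
\]
The function $\rho$ is convex and nonnegative, with $\rho(1)=0$. So $I$ measures the separation that remains after the ratio is averaged over a typical inter-event time.

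\begin{prop}\label{prop:upper}
There is an absolute constant $c_0>0$ such that, for every regular pair, the probability under class 1 that $G_2\ge G_1$ is at most $2e^{-c_0I}$.
\end{prop}

The proof is in Part~\ref{app:C}. No bound on the intensity ratio enters the constants. For more than two classes, a union bound over the wrong classes applies.

\subsection{A Family on Which Every Invariant Depth Is Limited}

Fix a nonzero, even, smooth function $b$ supported in $(-\frac12,\frac12)$, with $|b'|\le1$ and $|b''|\le1$. For $0<\alpha\le\frac12$ and an integer $M\ge1$, let $\mathcal F(n,\alpha,M)$ consist of the pairs
\begin{equation}\label{eq:family}
\lambda_1(t)=n\{1+h'(3Mt)\},\quad\lambda_2(t)=n\{1-h'(3Mt)\},\quad h(z)=\alpha\sum_{a\in\mathcal C}b(z-a).
\end{equation}
Here $\mathcal C\subset[\frac12,3M-\frac12]$ is any set of at least $M/50$ points with mutual distances at least 1. Both expected counts equal $n$.

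\begin{prop}\label{prop:lower}
For $n\ge1$, every rescaling decoder $d$ satisfies
\[
\sup_{\mathcal F(n,\alpha,M)}\bar e(d;\boldsymbol\lambda)\ge
\max\Big\{\frac18e^{-4000\,\alpha^2n\min(1,n/M)},\ \ \frac12-\frac{2\alpha n}{\sqrt M}-e^{-M/600}\Big\}.
\]
\end{prop}

The reason is that the rescaled times reveal the height of $h$ at each event, while the evidence about the class lies in its slope. When the bumps are placed at random, the height at an isolated event says nothing about the sign of the slope. Only events close to another event or to an end of the domain are informative, and their expected number is $O(n^2/M)$. Part~\ref{app:D} gives the proof.

\section{Summary}\label{sec:summary}

For Poisson classes, the TS-based Dirichlet depth leaves little room for better decoding under P-5. With the count weight of Definition~\ref{def:dir}, it is exactly optimal in the shuffled model, and its worst-case error exponent is optimal up to a constant in both settings of Sec.~\ref{sec:minimax}. Its loss against the likelihood method for rapidly oscillating intensities is shared by all invariant depths.

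The results have limits. The upper bounds assume known intensities, and we have not optimized the constants. Another depth may do better on a particular pair, or on processes with history dependence. The lower bounds do not cover rules fitted jointly to the classes, such as the trained depth--depth boundary of \citet{Zhou23}. Finally, the good empirical performance relative to the likelihood method reported by \citet{Qi19} was obtained with fitted models on real data, and is not in conflict with these bounds.

\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm:identity}}\label{app:A}

For a vector $a$ of $k+1$ nonnegative integers with sum $M$, let $\Dir(a)$ be the Dirichlet law on $X_k$, where a zero parameter makes the corresponding coordinate zero. If all $a_i\ge1$, its density is $(M-1)!\prod_ix_i^{a_i-1}/(a_i-1)!$.

Let $j$ be the true class and condition on $k$ events. The values $F_j(s_i)$ are uniform order statistics, independent of the cuts and the word. Each cut of class $j$ corresponds to a \emph{slot} between two consecutive letters $j$. A slot holds a string of other letters, which may be empty. Let $a_{ij}$ be the number of cuts of class $j$ between $F_j(s_{i-1})$ and $F_j(s_i)$. For $l\ne j$, let $a_{il}$ be the number of letters $l$ in the corresponding slots. Every column $a^l$ of this matrix has sum $M$. Write $a_{i+}$ for the row sums.

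Consider first a matrix with $a_{ij}\ge1$ for all $i$. The vector $x^j$ has density $k!$, and given $x^j$ the column $a^j$ is multinomial. Their joint law is
\begin{equation}\label{eq:A1}
k!\,M!\prod_i\frac{x_{ij}^{a_{ij}}}{a_{ij}!}\,dx^j=\frac{k!\,M}{\prod_ia_{ij}}\,\Pi(x^j)\,\Dir(a^j)(dx^j).
\end{equation}
There are $(mM-1)!/\{(M-1)!\,M!^{\,m-1}\}$ words in all. Filling the $a_{ij}$ slots of row $i$ amounts to ordering its other letters together with $a_{ij}-1$ separators. So, given $x^j$ and $a^j$, the remaining columns have probability
\begin{equation}\label{eq:A2}
\frac{(M-1)!\,M!^{\,m-1}}{(mM-1)!}\prod_i\frac{a_{ij}\,(a_{i+}-1)!}{\prod_la_{il}!}.
\end{equation}
For $l\ne j$, the coordinate $x_{il}$ is the total length, before scaling, of $a_{il}$ consecutive pieces of class $l$. The $M$ lengths are uniform on the simplex and independent of the matrix and of $x^j$. Hence the vectors $x^l$, $l\neq j$, are conditionally independent with laws $\Dir(a^l)$.

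When we multiply these laws with \eqref{eq:A1} and \eqref{eq:A2}, the factors $a_{ij}$ cancel. The matrix $a$ therefore contributes $\Pi(x^j)\mu_a(d\mathbf x)$ to $Q_{j,k}$, where
\[
\mu_a=\frac{k!\,M!^{\,m}}{(mM-1)!}\prod_i\frac{(a_{i+}-1)!}{\prod_la_{il}!}\ \bigotimes_{l=1}^m\Dir(a^l).
\]
This expression does not involve $j$. Let $\mu$ be the sum of $\mu_a$ over all nonnegative integer matrices with column sums $M$ and positive row sums. If some $a_{ij}=0$, then $\Pi(x^j)\mu_a=0$. So the matrices considered so far contribute exactly $\Pi(x^j)\mu$.

Let $\sigma_j$ be the remaining part of $Q_{j,k}$, where $a_{ij}=0$ for some $i$. In that case $(s_{i-1},s_i)$ lies inside one piece of class $j$. This includes $i=1$ and $i=k+1$, because the word begins and ends with $j$. So $\sigma_j$ is carried by the set where $\Pi(x^j)>0$ and $\Pi(x^l)=0$ for all $l\ne j$. It follows that
\[
\nu_k=\mu+\sum_l\Pi(x^l)^{-1}\sigma_l
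\]
satisfies \eqref{eq:identity} for every $j$. If $M\ge k+1$, some matrix $a$ has all entries positive, and its $\mu_a$ has a continuous positive density on the interior. \qed

\section{Proof of Theorem \ref{thm:adm}}\label{app:B}

Fix $k_0\ge1$ and take $M=k_0+1$. Let $\mathcal R(d)$ be the error of $d$ in the shuffled model, averaged over the true class. By Theorem~\ref{thm:identity}, every rescaling decoder satisfies
\begin{equation}\label{eq:regret}
\mathcal R(d)-\mathcal R(d^*)=\frac1m\sum_k\int\sum_jd_j\,\big(\max_lG_l-G_j\big)\,d\nu_k .
\end{equation}
The integrand is nonnegative and at most $\sum_lG_l$, and $\sum_k\int\sum_lG_l\,d\nu_k=m$.

{\bf Smoothing.} Let $0<\delta<1$. Given the shuffled intensities, let $\eta$ be the smaller of $\delta/(2m^2M)$ and half the length of the shortest piece. Extend each $F_l$ linearly beyond $[0,1]$, and let $\tilde F_l$ be its convolution with a fixed even smooth kernel scaled to $[-\eta,\eta]$. Then $\tilde F_l=F_l$ outside the $\eta$-neighborhood $Z$ of the $mM$ junctions, and in particular at $0$ and $1$. The function
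\[
F_l^\delta(t)=(1-\delta)\tilde F_l(t)+\delta t
\]
defines a regular intensity $n_l(F_l^\delta)'$ with expected count $n_l$. Let $\mathcal R_\delta(d)$ be the average error when these intensities replace the shuffled ones.

Since $\sum_lF_l(t)=mt$, a realization that avoids $Z$ has its rescaled times changed from $\mathbf x$ to $A_\delta\mathbf x$, where
\[
(A_\delta\mathbf x)^l=(1-\delta)x^l+\frac\delta m\sum_{l'}x^{l'} .
\]
The set $Z$ has $f_j$-mass at most $\delta$, and $(F_j^\delta)'\ge(1-\delta)f_j$ outside $Z$. So an event in the two models can be coupled to coincide and avoid $Z$ with probability at least $1-2\delta$. For every rescaling decoder this gives
\[
|\mathcal R_\delta(d)-\mathcal R(d\circ A_\delta)|\le2\delta\max_jn_j .
\]

{\bf Part 1.} The scores are continuous in $\mathbf x$. So, for each $\mathbf x$ and all small $\delta$, $d^*(k,A_\delta\mathbf x)$ chooses only classes that maximize the score at $\mathbf x$. Dominated convergence in \eqref{eq:regret} gives $\mathcal R(d^*\circ A_\delta)\to\mathcal R(d^*)$ as $\delta\to0$. By hypothesis $\mathcal R_\delta(d)\le\mathcal R_\delta(d^*)$, and hence $\limsup\mathcal R(d\circ A_\delta)\le\mathcal R(d^*)$.

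Let $g_j$ be the product of $\max_lG_l-G_j$ with the positive density of Theorem~\ref{thm:identity}, for $k=k_0$. By \eqref{eq:regret},
\[
\int\sum_jd_j(k_0,A_\delta\mathbf x)\,g_j(\mathbf x)\,d\mathbf x\longrightarrow0 .
\]
The map $A_\delta$ is affine and injective, and tends to the identity. Every interior point lies in its image for small $\delta$. Substituting $\mathbf y=A_\delta\mathbf x$ and using Fatou's lemma and the continuity of $g_j$, we get $\int\sum_jd_j(k_0,\mathbf y)g_j(\mathbf y)\,d\mathbf y=0$. So almost everywhere $d$ chooses only maximizers of the score. Ties lie in the zero sets of nonzero polynomials, which are null. This proves Part 1.

{\bf Part 2.} Write $\varphi=\varphi_{n,k}$, and let $x,y$ be interior points with $\Pi(x)>\Pi(y)$. Near $(x,y,\dots,y)$ the decoder $d^*$ chooses class 1. By Part 1, $\varphi(x^1)>\varphi(x^2)$ almost everywhere in this neighborhood, and continuity gives $\varphi(x)\ge\varphi(y)$.

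Since $\log\Pi$ is strictly concave, every interior point is a limit of points with smaller $\Pi$. So $\Pi(x)\ge\Pi(y)$ already implies $\varphi(x)\ge\varphi(y)$, and $\varphi$ is a nondecreasing function of $\Pi$. If that function were constant on an interval, all classes would tie under $d$ on a nonempty open set. This contradicts Part 1. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{app:C}

Consider a unit rate Poisson process on $\R$. A \emph{gap} is an interval $(a,y)$ between consecutive points, and $u=y-a$ denotes its length. For a Borel function $\psi(a,y)$, put
\[
\Sigma(\psi)=\sum_{\text{gaps}}\psi(a,y),\qquad\av\psi=\iint_{a<y}e^{-u}\psi(a,y)\,da\,dy .
\]

We use two standard facts. The first is the multivariate Mecke formula \citep[Ch.~4]{Last17}: the expected sum of a nonnegative function over tuples of distinct points equals its expected Lebesgue integral over tuples that are added to the process. The second is that, for a predictable process $\xi_t$ with $|\xi_t|\le\frac12$, the variable $\prod_y(1+\xi_y)\exp(-\int\xi_t\,dt)$ has mean one, where the points $y$ and the integral range over a bounded interval \citep[Ch.~VI]{Bremaud81}.

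\begin{lem}\label{lem:gap}
\begin{enumerate}
\item If $\psi\ge0$, then $\E e^{\Sigma(\psi)}\le\exp\av{e^{2\psi}-1}$.
\item Suppose that $|\psi|\le1$, and that $\psi(a,y)=0$ unless $(a,y)$ meets $[0,n_1]$. Then for $0<\theta\le1/12$,
\[
\E e^{\theta\Sigma(\psi)}\le\exp\big\{\theta\av\psi+48\,\theta^2\av{e^{u/2}\psi^2}\big\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $\chi=e^{2\psi}-1$, and color the gaps alternately with two colors. Gaps of one color have no common endpoint. So, for either color, $\prod(1+\chi)$ is at most the sum of $\prod\chi$ over all finite sets of gaps without common endpoints. By the Mecke formula, the sets of size $j$ contribute in expectation $1/j!$ times the integral of $\prod_{i\le j}e^{-u_i}\chi(a_i,y_i)$ over $j$ disjoint intervals. This is at most $\av\chi^j/j!$. Each color therefore has $\E\prod(1+\chi)\le e^{\av\chi}$. The variable $e^{\Sigma(\psi)}$ is the geometric mean of the two products, and the Cauchy--Schwarz inequality gives the claim.

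2. We write out the martingale representation of $\Sigma(\psi)$; see \citet{Last11} for the general form. For $a\le t$ define
\[
q(a,t)=\int_t^\infty e^{t-y}\psi(a,y)\,dy,\qquad g(t)=q(t,t),
\]
and for $a<t$ let $\xi(a,t)=\psi(a,t)+g(t)-q(a,t)$. Then $|\xi|\le3$ and $\int g=\av\psi$. Since $\partial_tq=q-\psi$ almost everywhere,
\[
\xi(a,y)-\int_a^y\xi(a,t)\,dt=\psi(a,y)+g(y)-g(a)-\int_a^yg .
\]
We have $|\xi(a,t)|\le2e^t$ for $t<0$ and $\xi(a,t)=0$ for $a>n_1$, and $g$ tends to zero at $\pm\infty$. So we may sum over all gaps to get
\[
W:=\Sigma(\psi)-\av\psi=\Sigma(\xi)-\int_\R\xi(a_t,t)\,dt ,
\]
where $a_t$ is the last point strictly before $t$.

The process $2\theta\xi(a_t,t)$ is predictable and bounded by $\frac12$. Apply the second standard fact on $(-T,T]$, let $T\to\infty$ by Fatou's lemma, and use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. This gives $\E\exp\{2\theta W-4\theta^2\Sigma(\xi^2)\}\le1$. By the Cauchy--Schwarz inequality and Part 1,
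\[
\E e^{\theta W}\le\big(\E e^{4\theta^2\Sigma(\xi^2)}\big)^{1/2}\le\exp\big(\tfrac12\av{e^{8\theta^2\xi^2}-1}\big)\le\exp\big(8\theta^2\av{\xi^2}\big),
\]
because $8\theta^2\xi^2\le\frac12$. Jensen's inequality gives $\av{g(y)^2}=\int g^2\le\av{\psi^2}$ and $\av{q^2}\le\av{u\psi^2}$. Hence $\av{\xi^2}\le3\av{(2+u)\psi^2}\le6\av{e^{u/2}\psi^2}$.
\end{proof}

Let $\ell(v)=\log\{(1+v)/2\}$, so that $\rho=e^\ell-1-\ell$. For $v>0$,
\begin{equation}\label{eq:elem}
\log v\le2\ell(v),\qquad\ell(v)\ge-\log2,\qquad\ell(v)^2\le3\rho(v).
\end{equation}
The last inequality holds because $(e^z-1-z)/z^2$ is increasing and exceeds $1/3$ at $z=-1$. Below, $\ell$ and $\rho$ also denote their values at $\bar R(a,y)$. Thus $I=\av\rho$.

{\bf Step 1: an exponential moment on the line.} Put $\Delta=n_2-n_1=\int(R-1)$. For each $u$ we have $\int\{\bar R(y,y+u)-1\}\,dy=\Delta$. Therefore $\av\ell=\Delta/2-I$.

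The average of $R$ over an interval of length $2u$ is the mean of its averages over the two halves. Convexity of $\rho$ gives $J(2u)\le J(u)$, and so
\[
\av{e^{u/2}\rho}=2\int_0^\infty e^{-u}J(2u)\,du\le2I .
\]
Split $\ell=\psi_1+\psi_2$, with $\psi_1=\min(\ell,1)$ and $\psi_2=\max(\ell-1,0)$. By \eqref{eq:elem}, $|\psi_1|\le1$ and $\av{e^{u/2}\psi_1^2}\le6I$. Also $e^{\psi_2}-1\le(\rho+\psi_2)/e$, since for $\ell>1$ this says $e^\ell-e\le e^\ell-2$. Hence
\[
\av{\psi_1}+2\av{e^{\psi_2}-1}\le\frac\Delta2-\Big(1-\frac2e\Big)\big(I+\av{\psi_2}\big)\le\frac\Delta2-\frac I4 .
\]
Take $\theta=1/2304$. By convexity, $e^{2\theta\psi_2}-1\le2\theta(e^{\psi_2}-1)$. Lemma~\ref{lem:gap} now gives
\[
\big(\E e^{\theta\Sigma(\ell)/2}\big)^2\le\E e^{\theta\Sigma(\psi_1)}\,\E e^{\theta\Sigma(\psi_2)}
\le\exp\Big(\frac{\theta\Delta}2-\frac{\theta I}4+288\,\theta^2I\Big).
\]
As $288\,\theta=1/8$, we obtain
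\begin{equation}\label{eq:mgf}
\E\exp\big\{\theta\,(2\Sigma(\ell)-\Delta)/4\big\}\le e^{-\theta I/16}.
\end{equation}

{\bf Step 2: the ends of the domain.} Under class 1 the points $\Lambda_1(s_i)$ form a unit rate Poisson process on $[0,n_1]$. We regard it as the restriction of the process on $\R$. These points cut $[0,n_1]$ into $k+1$ intervals. Let $v_1,\dots,v_{k+1}$ be the averages of $R$ over them. Then
\[
L:=\log(G_2/G_1)=\sum_{i=1}^{k+1}\log v_i-\log(n_2/n_1)-\Delta .
\]
The ratio $n_2/n_1$ is a weighted mean of the $v_i$, so $v_{i_0}\le n_2/n_1$ for some $i_0$. Thus $L\le\sum_{i\ne i_0}\log v_i-\Delta$.

Let $v_i'$ be the average of $R$ over the gap that contains the $i$th interval. Let $U_1$ be the fraction of the gap around $0$ that lies to the right of $0$. Let $U_2$ be the fraction of the gap around $n_1$ that lies to the left of $n_1$. Each $U_i$ is uniform on $(0,1)$. If $k\ge1$, then $v_1\le v_1'/U_1$ and $v_{k+1}\le v_{k+1}'/U_2$, while $v_i=v_i'$ for the other $i$. By \eqref{eq:elem}, $\log v_i'\le2\ell(v_i')$ and $0\le2\ell(v'_{i_0})+\log4$. Gaps outside $[0,n_1]$ have $\ell=0$. Therefore
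\[
L\le2\Sigma(\ell)-\Delta+\log\frac4{U_1U_2}.
\]
This also holds for $k=0$, when the sum over $i\ne i_0$ is empty. H\"older's inequality with exponents $2,4,4$ and \eqref{eq:mgf} give
\[
P(L\ge0)\le\E e^{\theta L/8}\le4^{\theta/8}(1-\theta/2)^{-1/2}e^{-\theta I/32}\le2e^{-\theta I/32}.
\]
This proves the proposition with $c_0=\theta/32$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:D}

We use Le Cam's inequality \citep[Ch.~2]{Tsybakov09}. If two laws have Hellinger affinity $\mathcal A$, then every test between them has average error at least
\begin{equation}\label{eq:lecam}
\tfrac12\big(1-\sqrt{1-\mathcal A^2}\big)\ge\mathcal A^2/4 .
\end{equation}

{\bf The prior.} We place the bumps by the first hard-core model of \citet{Matern86}. Take an auxiliary unit rate Poisson process on $\R$. Let $\mathcal C$ consist of its points in $[\frac12,3M-\frac12]$ that have no other point within distance 1, and define the intensities by \eqref{eq:family}.

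Each interval $[3i-3,3i]$, $i=1,\dots,M$, independently has probability $e^{-3}$ of containing exactly one auxiliary point, located in its middle third. Such a point belongs to $\mathcal C$. By Hoeffding's inequality,
\begin{equation}\label{eq:bad}
P\big(\boldsymbol\lambda\notin\mathcal F(n,\alpha,M)\big)\le\exp\{-2(e^{-3}-1/50)^2M\}\le e^{-M/600}.
\end{equation}

{\bf The affinity.} Put $z_i=3Ms_i$. The functions $F_1,F_2$ equal $t\pm h(3Mt)/(3M)$. So a rescaling decoder depends only on the $\sigma$-field $\mathcal O$ generated by the pairs $(z_i,h(z_i))$.

Use as reference law the one under which the $z_i$ form a homogeneous Poisson process on $[0,3M]$ with expected count $n$, independent of $h$. Under class 1 or 2, the joint law of $h$ and the events has density $\prod_i\{1\pm h'(z_i)\}$. Its restriction to $\mathcal O$ has density
\[
L_\pm=\E\Big[\prod_i\{1\pm h'(z_i)\}\Bigm|\mathcal O\Big].
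\]

Call an event \emph{isolated} if its distance from every other event exceeds 3 and its distance from $0$ and $3M$ exceeds 1. Let $N$ index the remaining events. The pair $(h(z),h'(z))$ depends only on the auxiliary points in $[z-\frac32,z+\frac32]$. So, given the event times, the pair at an isolated event is independent of the collection of pairs at all other events.

For $1<z<3M-1$, every point within distance $\frac12$ of $z$ lies in $[\frac12,3M-\frac12]$. Reflecting the auxiliary process about $z$ therefore keeps $h(z)$ and changes the sign of $h'(z)$. It also preserves the law of that process. Hence $\E[h'(z)\mid h(z)]=0$. The factors of the isolated events can thus be removed from $L_\pm$. The conditional Cauchy--Schwarz inequality gives
\[
\sqrt{L_+L_-}\ge\E\Big[\prod_{i\in N}\sqrt{1-h'(z_i)^2}\Bigm|\mathcal O\Big]\ge(1-\alpha^2)^{|N|/2}\ge e^{-\alpha^2|N|}.
\]
By the Mecke formula, $\E|N|\le n(6n+2)/(3M)\le3n^2/M$. Jensen's inequality gives
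\[
\mathcal A=\E\sqrt{L_+L_-}\ge\exp(-3\alpha^2n^2/M).
\]

{\bf Conclusion.} The prior mean of $\bar e$ is at most $\sup_{\mathcal F}\bar e+e^{-M/600}$, by \eqref{eq:bad}. Since $1-\mathcal A^2\le6\alpha^2n^2/M$, the left side of \eqref{eq:lecam} gives the second bound of the proposition.

For the first bound, suppose that $n\le M/2000$. Then $M\ge2000$, and $e^{-M/600}\le\frac18\exp(-6\alpha^2n^2/M)$. The right side of \eqref{eq:lecam} gives $\sup_{\mathcal F}\bar e\ge\frac18\exp(-6\alpha^2n^2/M)$.

If $n>M/2000$, take any one pair in $\mathcal F(n,\alpha,M)$. It has $H(\boldsymbol\lambda)\le2\alpha^2n$, so every decoder has average error at least $\frac14e^{-2\alpha^2n}$. As $2000\min(1,n/M)\ge1$, the first bound holds in this case too. \qed

\section{Proofs of Theorems \ref{thm:HV} and \ref{thm:holder}}\label{app:E}

The middle inequalities hold because $d^*$ is a rescaling decoder. Both sets of pairs are symmetric in the two classes, so for the upper bounds it suffices to bound $e_1$. We first compare $J(u)$ with the Hellinger distance.

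\begin{lem}\label{lem:osc}
Let $\omega(y,u)$ be the supremum minus the infimum of $\log R$ on $[y,y+u]$. For all $u>0$,
\[
H(\boldsymbol\lambda)\le16J(u)+8u+\int_{\{y:\ 0\le y\le n_1-u\}}\omega(y,u)^2\,dy .
\]
\end{lem}

\begin{proof}
Let $v$ and $\mu$ be the averages of $R$ and $\sqrt R$ over $[y,y+u]$. The variance $v-\mu^2$ is at most the average of $(\sqrt R-\inf\sqrt R)^2$, and so at most $v(1-e^{-\omega/2})^2$. Hence $\sqrt v-\mu\le\sqrt v\,\min(1,\omega^2/4)$. Using $2\sqrt v\le4+(\sqrt v-1)^2$, the average of $(\sqrt R-1)^2$ over the interval is
\[
(\sqrt v-1)^2+2(\sqrt v-\mu)\le2(\sqrt v-1)^2+\min(4,\omega^2).
\]
Next, $z-\log(1+z)\ge z^2/\{2\max(1,1+z)\}$ for $z>-1$. With $z=(v-1)/2$ this gives $(\sqrt v-1)^2\le8\rho(v)$.

Now integrate over $y$. The left side gives $\int(\sqrt R-1)^2=H(\boldsymbol\lambda)$. Intervals containing $0$ or $n_1$ contribute at most $8u$ to the integral of $\min(4,\omega^2)$, and intervals outside $[0,n_1]$ contribute nothing.
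\end{proof}

{\bf Upper bound in Theorem \ref{thm:HV}.} For fixed $y\in[0,u)$, the intervals $[y+iu,y+(i+1)u]$ inside $[0,n_1]$ do not overlap. Their squared oscillations therefore sum to at most $V$. So the integral in Lemma~\ref{lem:osc} is at most $uV$, and $H\le16J(u)+9uV$. Thus $J(u)\ge H/32$ for $u\le H/(18V)$, and
\[
I\ge\frac H{32}\big(1-e^{-H/(18V)}\big)\ge\frac{H^2}{32(H+18V)} .
\]
Proposition~\ref{prop:upper} gives the bound.

{\bf Upper bound in Theorem \ref{thm:holder}.} Each $f_j$ takes the value 1 somewhere, so $\frac12\le f_j\le2$ and $H(\boldsymbol\lambda)\ge n\epsilon^2/8$. An interval of length $u$ inside $[0,n]$ corresponds to a time interval of length at most $2u/n$. So $\omega\le8(u/n)^\beta$ there, and Lemma~\ref{lem:osc} gives
\[
n\epsilon^2/8\le16J(u)+8u+64\,n\,(u/n)^{2\beta}.
\]
If $n\epsilon^2\ge256$, it follows that $J(u)\ge n\epsilon^2/256$ for all $u\le\min\{1,n(\epsilon/46)^{1/\beta}\}$. Then $I$ is at least a constant multiple of $K$, with a constant depending only on $\beta$, and Proposition~\ref{prop:upper} applies. If $n\epsilon^2<256$, then $K<256$ and the bound holds after enlarging $C$.

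{\bf Lower bounds.} Let $\kappa=\frac1{150}\int b'^2$, so that $0<\kappa<1$. Every pair in $\mathcal F(n,\alpha,M)$ has $\int_0^1h'(3Mt)^2\,dt\ge\kappa\alpha^2$. Writing $f_j=\lambda_j/n$, we get
\[
H(\boldsymbol\lambda)\ge\kappa\alpha^2n,\qquad\|f_1-f_2\|_2\ge2\alpha\sqrt\kappa .
\]
The function $h'$ has range of length at most $2\alpha$ and total variation at most $3M\alpha$. The map $z\mapsto\log\{(1-z)/(1+z)\}$ is 3-Lipschitz on $[-\frac12,\frac12]$. Hence $V(\boldsymbol\lambda)\le54\alpha^2M$. Also
\[
|f_j(t)-f_j(t')|\le\alpha\min(2,3M|t-t'|)\le3\alpha M^\beta|t-t'|^\beta .
\]

For Theorem~\ref{thm:HV}, take $\alpha=1/11$, $M=\lceil V\rceil$ and $n=H/(\kappa\alpha^2)$. Then $\mathcal F(n,\alpha,M)\subset\mathcal P(H,V)$. Up to absolute constants, $\alpha^2n\min(1,n/M)$ is at most $H^2/(H+V)$, and $2\alpha n/\sqrt M+e^{-M/600}$ is at most $H/\sqrt V$. Proposition~\ref{prop:lower} gives both lower bounds, with $n_1=n_2$.

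For Theorem~\ref{thm:holder}, take $\epsilon_0=\frac23\sqrt\kappa$, $\alpha=\epsilon/(2\sqrt\kappa)\le\frac13$ and $M=\lfloor(3\alpha)^{-1/\beta}\rfloor$. Then $\mathcal F(n,\alpha,M)\subset\mathcal H_\beta(n,\epsilon)$ and $M\ge\frac12(3\alpha)^{-1/\beta}$. So $\alpha^2n\min(1,n/M)$ is at most $K$ times a constant depending only on $\beta$. Proposition~\ref{prop:lower} completes the proof. \qed

\end{document}
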